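\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Gromov--Wasserstein prototype selection in metric spaces:\\
a conditionally tight threshold of $7/8$ for the quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPOT framework of Gurumoorthy, Jawanpuria and Mishra picks $k$ weighted prototypes by maximizing an optimal transport similarity, with a guarantee of $1-1/e$. Its authors propose extending it to the Gromov--Wasserstein (GW) distance, so that the source and the target may lie in different spaces. We determine the guarantee that this extension can have. For two finite metric spaces and the quadratic loss, the ratio $7/8-\eps$ is attainable in deterministic polynomial time for each fixed $\eps>0$, with a number of prototypes bounded in terms of $\eps$ alone. The ratio $7/8+\eps$ is not attainable in polynomial time unless 3SAT formulas of size $N$ can be decided in randomized time $2^{N^{3/4+o(1)}}$. Under the same assumption, the threshold for the additive error in computing a coupling for the squared GW distance is $1/8$ of the larger squared diameter. For a loss exponent $p\in[1,2]$, the constant $1/8$ becomes $2^{-p-1}$. It becomes $1/2$ without the triangle inequality, and $0$ if either space is Euclidean.
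\end{abstract}

\section{Introduction}
A few well-chosen examples are often the most readable summary of a dataset. Gurumoorthy, Jawanpuria and Mishra \cite{spot} model the choice of such \emph{prototypes} by optimal transport (OT). Their framework, SPOT, looks for a distribution on at most $k$ points of a source set $X$ that is close to a given distribution on a target set $Y$. Subtracting the transport cost from an upper bound on the ground cost gives a monotone submodular objective. Greedy selection therefore attains the ratio $1-1/e$ \cite{nwf}. For general cost matrices this is optimal unless $\mathrm P=\mathrm{NP}$, because the problem contains maximum coverage \cite{feige}.

SPOT needs a cost between source points and target points. For datasets with unrelated features, its authors suggest using the Gromov--Wasserstein (GW) distance \cite{memoli,pcs}, which compares distances within $X$ to distances within $Y$. They leave this as future work. The resulting objective is not submodular, so their analysis does not carry over.

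In this paper, we find the best guarantee for the extension. It depends on the geometry of the data. Fix the loss $|a-b|^p$ with $1\le p\le2$, scale all dissimilarities into $[0,1]$, and define $\theta$ as follows.
\begin{center}
\begin{tabular}{llc}
\toprule
Case & Assumption on the two dissimilarity matrices & $\theta$\\
\midrule
general & symmetric with zero diagonal & $1/2$\\
metric & in addition, both satisfy the triangle inequality & $2^{-p-1}$\\
negative type & general, and one is of negative type (e.g., Euclidean or $\ell_1$) & $0$\\
\bottomrule
\end{tabular}
\end{center}
Our running-time lower bounds assume the following hypothesis.
\begin{quote}
\textbf{(H)} No bounded-error randomized algorithm decides 3SAT formulas of size $N$ in time $2^{N^{3/4+o(1)}}$.
\end{quote}
For every fixed $\eps>0$ we prove the following.
\begin{itemize}
\item A deterministic polynomial-time algorithm for GW prototype selection has ratio $1-\theta-\eps$. It uses $O_\eps(1)$ prototypes, however large $k$ is.
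\item In the general and metric cases, an explicit example shows that the ratio $1-\theta+\eps$ can require $\Omega(\eps^2|Y|)$ prototypes. Under (H), no polynomial-time algorithm attains this ratio, even if $X$ contains an exact copy of $Y$.
\item The same constant governs the GW distance, where both marginals are prescribed. A coupling of cost at most the optimum plus $\theta+\eps$ can be found in polynomial time. In the general and metric cases, (H) rules out the error $\theta-\eps$.
\end{itemize}
The main step is a sharp inequality for pairs of metric spaces (Theorem~\ref{thm:rank}). It says that any transport plan can be replaced by one of bounded rank that keeps a $1-2^{-p-1}$ fraction of its value, up to $\eps$. Our algorithms serve to locate the threshold. Their exponents are far too large for practical use.

Section~\ref{sec:background} fixes notation and states the results that we use. Section~\ref{sec:main} presents the problem, the algorithm and the lower bounds. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

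\section{Background}\label{sec:background}

\subsection{The Gromov--Wasserstein distance}
Identify $X$ with $[m]$ and $Y$ with $[n]$. Their dissimilarities are symmetric matrices $A\in[0,1]^{m\times m}$ and $B\in[0,1]^{n\times n}$ with zero diagonals. The matrix $A$ is of \emph{negative type} if $A_{ii'}=\|z_i-z_{i'}\|_2^2$ for some vectors $z_i$. Euclidean, squared Euclidean and $\ell_1$ distances have this form in every dimension.

A \emph{plan} is a probability matrix $\gamma\in\R_+^{m\times n}$. Its cost is
\[
C(\gamma)=\sum_{i,j,i',j'}|A_{ii'}-B_{jj'}|^p\,\gamma_{ij}\gamma_{i'j'}.
\]
Let $\Gamma(w,q)$ be the set of plans with marginals $w$ and $q$. Then $\GW(w,q)=\min_{\gamma\in\Gamma(w,q)}C(\gamma)$ is the $p$th power of the GW distance. We omit the factor $1/2$ used in \cite{memoli}.

Throughout, $p\in[1,2]$ and $\eps\in(0,1)$ are fixed. In algorithmic statements $p$ and the inputs are rational. Powers are evaluated to polynomially many bits, and the resulting error is absorbed in $\eps$.

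\subsection{Weak regularity}
Let $\Omega$ be a finite probability space, and let $\omega,\omega'$ be independent samples from it. For $g:\Omega^2\to\R$ put
\[
\|g\|_\square=\max_{u,v:\Omega\to[-1,1]}\E[g(\omega,\omega')u(\omega)v(\omega')].
\]
Given a partition of $\Omega$, let $\bar g$ be the conditional expectation of $g$ given the parts containing $\omega$ and $\omega'$.

\begin{fact}[Frieze and Kannan \cite{fk}]\label{fact:fk}
For $g_1,\dots,g_J:\Omega^2\to[0,1]$ and $\eta>0$, some partition with at most $4^{J/\eta^2}$ parts has $\|g_a-\bar g_a\|_\square\le\eta$ for all $a$.
\end{fact}
The usual proof gives this simultaneous form: refining by a violating pair of sign functions raises $\sum_a\E\bar g_a^2\le J$ by more than $\eta^2$.

We also use Grothendieck's inequality, whose constant is less than $2$ (see \cite{an}). For maps $u,v$ into the unit ball of a Euclidean space, it gives $\E[g(\omega,\omega')\inner{u(\omega),v(\omega')}]\le2\|g\|_\square$.

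\subsection{Gap problems}
Below, $N$ is the size of a 3SAT formula, and $o(1)$ refers to $N\to\infty$.

\begin{fact}[Manurangsi \cite{man}]\label{fact:dks}
In time $2^{N^{3/4+o(1)}}$ one can construct a graph whose vertices are colored with $n_0\to\infty$ colors, with the following properties. If the formula is satisfiable, some clique has one vertex of each color. Otherwise, every set of $n_0$ vertices spans $o(n_0^2)$ edges.
\end{fact}
This combines Theorems 6 and 7 in the October 2026 version of \cite{man}. The vertices are the assignments to $\lceil\nu^{3/4}\log\nu\rceil$ of the $\nu=N^{1+o(1)}$ variables of a gap formula. We color each vertex by its set of variables.

\begin{fact}[Moshkovitz and Raz \cite{mr}, building on \cite{hastad}]\label{fact:lin}
In polynomial time one can construct $M=N^{1+o(1)}$ linear equations over $\mathbb F_2$, each in three variables, with the following properties. If the formula is satisfiable, some assignment satisfies a $1-o(1)$ fraction of them. Otherwise, no assignment satisfies more than a $1/2+o(1)$ fraction.
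\end{fact}

\begin{fact}[Raz \cite{raz}]\label{fact:raz}
There is a constant $c_0<1$ such that, for any two-player game of value at most $8/9$ with at most four answers per player, the $K$-fold parallel repetition has value at most $c_0^K$.
\end{fact}

We do not assume the Exponential Time Hypothesis, which the revision of \cite{man} reports as refuted. Hypothesis (H) follows from the randomized form of the weaker Almost-ETH proposed there.

\section{The GW extension of SPOT}\label{sec:main}

\subsection{Problem formulation}
SPOT turns a cost into a similarity by subtracting it from an upper bound $\beta$ on the ground cost. When the largest entry of $A$ and $B$ is $1$, the largest value of $|A_{ii'}-B_{jj'}|^p$ is also $1$. We therefore put $F(\gamma)=1-C(\gamma)$. Given the target weights $q$, let $\Gamma_P(q)$ be the set of plans with second marginal $q$ whose nonzero rows lie in $P$. The problem is to find
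\begin{equation}\label{eq:problem}
P^*\in\mathop{\rm arg\,max}_{P\subseteq[m],\ |P|\le k}f(P),
\qquad\text{where}\quad f(P)=\max_{\gamma\in\Gamma_P(q)}F(\gamma),\quad f(\emptyset)=0.
\end{equation}
As in SPOT, the row sums of $\gamma$ are the weights of the prototypes.

The function $f$ can be far from submodular. Let $X$ have two points and $Y$ have $n$ equally weighted points, with all nonzero distances equal to $1$. Each singleton has value $1/n$, whereas $f(\{1,2\})\ge1/2$.

\subsection{Reduced representations of a plan}
Suppose that we partition the support of a plan and make the source point independent of the target point within each part. The marginals are unchanged. Between any two parts, however, the source distance becomes independent of the target distance. The first lemma measures the effect of this change.

For random variables $U,V\in[0,1]$, let $U'$ be a copy of $U$ independent of $(U,V)$, and put
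\[
h_\kappa(U,V)=\kappa\,\E|U'-V|^p-(\kappa-1)\,\E|U-V|^p.
\]
The inequality $h_\kappa\le1$ says that independence retains a $1-1/\kappa$ fraction of the similarity $1-\E|U-V|^p$.

\begin{lemma}[Price of independence]\label{lem:pair}
\emph{(a)} We always have $h_2(U,V)\le1$.
\emph{(b)} Suppose that $U$ and $V$ lie in a common interval of length $R$, and one of them lies in a subinterval of length $W$. Then $h_{2^{p+1}}(U,V)\le(R+W)^p$.
\end{lemma}

The bound in (b) can exceed $1$. The triangle inequality limits how often this happens. For two subintervals $[\ell,u]$ and $[\ell',u']$ of $[0,1]$, define their \emph{spread}
\[
\tau=1-L+W,\qquad L=\min(\ell,\ell'),\qquad W=\min(u-\ell,\,u'-\ell').
\]
If $U\in[\ell,u]$ and $V\in[\ell',u']$, then $h_{2^{p+1}}(U,V)\le\tau^p$.

\begin{lemma}[Spreads in a triangle]\label{lem:triangle}
For $e=1,2,3$, let $[\ell_e,u_e],[\ell'_e,u'_e]\subseteq[0,1]$ have spread $\tau_e$. Suppose that $u_1\le\ell_2+\ell_3$ and $u'_1\le\ell'_2+\ell'_3$, and that the same holds after any permutation of the indices. Then the squares of the two smallest spreads sum to at most $2$.
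\end{lemma}

Together with weak regularity, these lemmas give the main inequality.

\begin{theorem}[Plans of bounded rank]\label{thm:rank}
There is $T=T(\eps)$ with the following property in each of the three cases. For every plan $\gamma$, some mixture $\tilde\gamma=\sum_c\pi_c\,\mu_c\nu_c^\top$ of at most $T$ product distributions has the same marginals as $\gamma$ and satisfies
\[
F(\tilde\gamma)\ge(1-\theta)F(\gamma)-\eps.
\]
\end{theorem}

Sampling from each $\mu_c$ leaves a bounded number of source points. An additional argument makes the error relative even when the optimum is very small.

\begin{theorem}[Few prototypes suffice]\label{thm:few}
There is $t=t(\eps)$ such that, in each of the three cases, every instance of \eqref{eq:problem} has a set $P$ with $|P|\le\min(k,t)$ and $f(P)\ge(1-\theta-\eps)f(P^*)$.
\end{theorem}

\subsection{Optimization algorithm}
Evaluating $f(P)$ is a nonconvex problem. We use exhaustive sampling, in the manner of \cite{akk,afk}, to optimize over plans that lie entrywise below a matrix of bounded total mass. Write $D=\max_{i,i'}A_{ii'}$.

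\begin{lemma}[Capped plans]\label{lem:cap}
Let $Q\in\R_+^{m\times n}$ have total mass at most a constant $t$. Let $\Gamma$ be $\Gamma_P(q)$ or $\Gamma(w,q)$, and suppose that $\{\gamma\in\Gamma:\gamma\le Q\}$ is nonempty. Then $F$ can be maximized over this set, up to an additive error $\eps D$, in deterministic polynomial time.
\end{lemma}

\begin{algorithm}[h]
\caption{GW prototype selection}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $B$, $q$, $k$ and $\eps$.
\STATE Take $t=t(\eps/3)$ from Theorem~\ref{thm:few}.
\FOR{each nonempty $P\subseteq[m]$ with $|P|\le\min(k,t)$}
\STATE Compute $\gamma_P\in\Gamma_P(q)$ by Lemma~\ref{lem:cap}, with $Q=\mathbf 1_Pq^\top$ and accuracy $\eps/3$.
\ENDFOR
\STATE \textbf{Return} the $P$ with the largest $F(\gamma_P)$, the plan $\gamma_P$, and the weights $\gamma_P\mathbf 1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation guarantee]\label{thm:alg}
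For fixed $\eps$, Algorithm~\ref{alg} runs in polynomial time. In each of the three cases, its output satisfies $F(\gamma_P)\ge(1-\theta-\eps)f(P^*)$.
\end{theorem}

\subsection{Lower bounds}
The first bound is unconditional. Once the value $1-\theta$ is reached, any further constant gain can require a linear number of prototypes.

\begin{theorem}[Tightness of Theorem~\ref{thm:few}]\label{thm:example}
In the general and metric cases, for every power of two $n\ge2$ there is an explicit instance with $A=B$ and uniform $q$ such that $f([n])=1$ and
\[
f(P)\le1-\theta+\sqrt{|P|/n}+1/n\qquad\text{for all }P.
\]
\end{theorem}

\begin{theorem}[Hardness of selection]\label{thm:hard}
Assume \emph{(H)}. In the general and metric cases, no polynomial-time algorithm, even a randomized one, finds a set $P$ with $|P|\le k$ and $f(P)\ge(1-\theta+\eps)f(P^*)$. This holds even if $f(P^*)=1$ and the algorithm need not return a plan.
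\end{theorem}

\noindent\textbf{Remark.} For a shift $\beta\ge1$ the objective is $F+\beta-1$, and the threshold becomes $1-\theta/\beta$. Indeed, $F/(F+\beta-1)\le1/\beta$, with equality when $F=1$.

\subsection{The case of prescribed weights}
If the source weights are given in advance, the task is to compute the GW distance. Its threshold can be stated without any shift.

\begin{theorem}[Additive threshold for the GW distance]\label{thm:distance}
\emph{(a)} In each of the three cases, a deterministic polynomial-time algorithm finds $\gamma\in\Gamma(w,q)$ with $C(\gamma)\le\GW(w,q)+\theta+\eps$.

\emph{(b)} In the general or the metric case, suppose that a polynomial-time algorithm finds $\gamma\in\Gamma(w,q)$ with $C(\gamma)\le\GW(w,q)+\theta-\eps$ whenever $m=n$ and $w,q$ are uniform. Then 3SAT can be decided in randomized time $2^{N^{1/2+o(1)}}$, and so \emph{(H)} fails.
\end{theorem}

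\section{Related works and discussion}\label{sec:related}
SPOT \cite{spot} and its equal-weight successor UniPROT \cite{uniprot} have costs that are linear in the plan, and both rely on submodularity. Without the size constraint, \eqref{eq:problem} is equivalent to the semi-relaxed GW problem of Vincent-Cuaz et al.\ \cite{srgw}. Clark, Needham and Weighill \cite{cnw} show that this problem has solutions given by maps. GW quantization \cite{be} also seeks a small summary, but it may choose the distances within the summary freely.

The closest hardness result is due to Breitung, Gervens and P\"orzgen \cite{bgp}. They prove that computing the GW distance is NP-hard, and they give additive inapproximability results for related graph distances. On the algorithmic side, Arora, Frieze and Kaplan \cite{afk} approximate dense quadratic assignment to any fixed normalized additive error in quasi-polynomial time. Semidefinite relaxations \cite{sdp} and low-rank couplings \cite{spc} are used to compute GW plans. We know of no earlier determination of the polynomial-time threshold for either of our problems. Theorem~\ref{thm:rank} also bounds the loss from restricting to low-rank couplings, with no assumption on dimension.

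Several ingredients come from other work. Metrics with distances in $[1/2,1]$ are known to dominate the count of finite metric spaces, and Mubayi and Terry \cite{mt} study that count by regularity. The same metrics are extremal here, although we must control two coupled metrics at once. Our deletion of heaviest pairs follows the inductive proof of Mantel's theorem. Theorem~\ref{thm:distance}(b) uses birthday repetition \cite{aim,mrag}. It also compares a linear system with its homogeneous version, as O'Donnell, Wright, Wu and Zhou \cite{owwz} do for robust graph isomorphism.

\section{Conclusion}\label{sec:conclusion}
The GW extension of SPOT has a constant-factor guarantee despite the loss of submodularity. For metrics and the quadratic loss, the threshold is $7/8$ under (H). A bounded number of prototypes approaches this ratio, and no polynomial-time method can guarantee a constant more.

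\textbf{Future works}:
\begin{itemize}
\item Lemma~\ref{lem:pair}(b) uses $p\le2$. We have not determined the metric threshold for $p>2$.
\item Our bound on $t(\eps)$ is exponential in a polynomial of $1/\eps$. It would be useful to approach $7/8$ with a practical algorithm.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}
By continuity we may assume $p>1$. Give $\{(s,t):s<t\}$ the measure with density $p(p-1)(t-s)^{p-2}$. The set $\{u\le s<t\le v\}$ has measure $(v-u)_+^p$. Hence $h_\kappa$ is the integral of
\[
\phi(\{U\le s\},\{V\ge t\})+\phi(\{V\le s\},\{U\ge t\}),
\]
where $\phi(E,E')=\kappa\Pr[E]\Pr[E']-(\kappa-1)\Pr[E\cap E']$. With $z=\Pr[E]+\Pr[E']\in[0,2]$, we have
\begin{equation}\label{eq:phi}
\phi(E,E')\le\kappa z^2/4-(\kappa-1)(z-1)_+.
\end{equation}

(a) For $\kappa=2$, the right side of \eqref{eq:phi} is at most $z/2$. Since $s<t$, the two values of $z$ sum to at most $2$. So the integrand is at most $1$. It vanishes outside $\{0\le s<t\le1\}$, which has measure $1$.

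(b) Now $\kappa=2^{p+1}\ge4$. The right side of \eqref{eq:phi} is increasing on $[0,1]$ and convex on $[1,2]$. Its values at $1$ and $2$ are $\kappa/4$ and $1$, so $\phi\le2^{p-1}$. Moreover, $\phi=0$ if one event is null, and $\phi\le1$ if one event is certain.

By symmetry and translation, assume that $V\in[0,R]$ and $U\in[x,x+W]\subseteq[0,R]$. Put $a=R-x$ and $b=x+W$, so that $a,b\ge W$ and $a+b=R+W$. The first term of the integrand is supported on $\{x\le s<t\le R\}$, and it is at most $1$ when $s\ge x+W$. The second is supported on $\{0\le s<t\le x+W\}$, and it is at most $1$ when $t\le x$. Thus
\begin{align*}
h_\kappa&\le2^{p-1}(a^p+b^p)-(2^{p-1}-1)\big[(a-W)^p+(b-W)^p\big]\\
&\le2^{p-1}(a^p+b^p)-(2^{p-1}-1)|a-b|^p.
\end{align*}
We may assume $a+b>0$. With $y=|a-b|/(a+b)\in[0,1]$, it remains to show that
\[
\tfrac12\big[(1+y)^p+(1-y)^p\big]\le1+(2^{p-1}-1)y^p.
\]
The left side equals $1+\sum_{j\ge1}\binom p{2j}y^{2j}$. For $1\le p\le2$ these coefficients are nonnegative, and setting $y=1$ shows that they sum to $2^{p-1}-1$. The claim follows from $y^{2j}\le y^p$. \qed

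\subsection{Proof of Lemma~\ref{lem:triangle}}
Adding $u_1\le\ell_2+\ell_3$ and $u_2\le\ell_1+\ell_3$ gives $(u_1-\ell_1)+(u_2-\ell_2)\le2\ell_3$. The same holds for the primed intervals. Therefore $W_1+W_2\le2L_3$, and likewise for the other indices. Summing the three inequalities gives $\sum_eW_e\le\sum_eL_e$, so
\[
\tau_1+\tau_2+\tau_3\le3.
\]
Assume $\tau_1\ge\tau_2\ge\tau_3$, and put $W=W_1+W_2$ and $L=L_1+L_2$. We have $W\le2L$, since $W_1\le2L_2$ and $W_2\le2L_1$. We also have $W+L\le2$, since $W_e+L_e\le1$. Hence $W-L\le(W+L)/3\le2/3$. This gives $\tau_1+\tau_2\le8/3$, and so $\tau_2\le4/3$.

If $\tau_2\le1$, we are done. Otherwise $\tau_2^2+\tau_3^2\le\tau_2^2+(3-2\tau_2)^2$. This convex function of $\tau_2$ equals $2$ at $1$ and $17/9$ at $4/3$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
Let $\Omega$ be the support of $\gamma$, with probability measure $\gamma$. We regard $A$ and $B$ as functions on $\Omega^2$. Given a partition of $\Omega$, let $\pi_c$ be the mass of part $c$, and let $\mu_c,\nu_c$ be the marginals of $\gamma$ conditioned on $c$. Then $\tilde\gamma=\sum_c\pi_c\mu_c\nu_c^\top$ has the same marginals as $\gamma$.

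Let $(U_{cc'},V_{cc'})$ have the law of $(A,B)$ conditioned on $c\times c'$. For independent $c,c'\sim\pi$, we have
\[
C(\gamma)=\E|U_{cc'}-V_{cc'}|^p,\qquad C(\tilde\gamma)=\E|U'_{cc'}-V_{cc'}|^p.
\]
Consequently,
\begin{equation}\label{eq:identity}
F(\tilde\gamma)=\Big(1-\frac1\kappa\Big)F(\gamma)-\frac1\kappa\Big(\E_{c,c'}\,h_\kappa(U_{cc'},V_{cc'})-1\Big).
\end{equation}

\paragraph{General case.} Take a single part and apply Lemma~\ref{lem:pair}(a).

\paragraph{Metric case.} Let $\kappa=2^{p+1}\in[4,8]$, and fix an even integer $K\ge13/\eps$. Round the entries of $A$ and $B$ up to multiples of $1/K$. This preserves the triangle inequality and changes the value of every plan by at most $2/K$. It therefore suffices to prove the bound with error $9/K$ for the rounded matrices.

Put
\[
\xi=\frac1{2K(K+1)},\qquad \eta=\frac{\xi^3}{6K^4(K+1)^3}.
\]
Apply Fact~\ref{fact:fk} to the $2(K+1)$ indicator functions $\mathbf 1[A=v]$ and $\mathbf 1[B=v]$. The number of parts is bounded in terms of $\eps$.

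Call a value of $U_{cc'}$, or of $V_{cc'}$, \emph{frequent} if it has probability at least $\xi$. Let $\tau_{cc'}\le2$ be the spread of the two intervals spanned by the frequent values. Both variables take frequent values with probability at least $1-1/K$. Conditioning on this event changes their joint law by at most $1/K$ in total variation, and the product of their marginals by at most $2/K$. Lemma~\ref{lem:pair}(b) therefore gives
\begin{equation}\label{eq:h}
h_\kappa(U_{cc'},V_{cc'})\le\tau_{cc'}^p+24/K.
\end{equation}

Call a triple of parts, not necessarily distinct, \emph{bad} if frequent values of $A$ on its three sides can violate the triangle inequality, or if the same is true for $B$. Fix one of the two matrices and three values that violate the triangle inequality. Their indicator functions satisfy
\[
\E\,g_1(\omega_2,\omega_3)\,g_2(\omega_1,\omega_3)\,g_3(\omega_1,\omega_2)=0.
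\]
Replace each $g_e$ by $\bar g_e$ in turn. Once $\omega_e$ is fixed, the other two factors are test functions for $\|\cdot\|_\square$, so each replacement changes the expectation by at most $\eta$. Thus $\E\,\bar g_1\bar g_2\bar g_3\le3\eta$. The three values are then all frequent with probability at most $3\eta/\xi^3$. A union bound shows that a random triple of parts is bad with probability at most $6(K+1)^3\eta/\xi^3=K^{-4}$.

Draw $c_1,\dots,c_K$ independently from $\pi$. With probability at least $1-1/K$, no three distinct indices give a bad triple. Suppose this holds, and consider $\sum_{x<y}(\tau_{c_xc_y}^2-1)$. Choose a pair of indices with the largest spread. Its own term is at most $3$. By Lemma~\ref{lem:triangle}, the two terms that join it to any other index have a nonpositive sum. Delete the pair and repeat. The total is at most $3K/2$, so the average of $\tau^2$ over the pairs is at most $1+3/(K-1)$. Since always $\tau^2\le4$, taking expectations gives
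\[
\E\,\tau_{cc'}^2\le1+\frac3{K-1}+\frac4K\le1+\frac{10}K.
\]
By Jensen's inequality, $\E\,\tau_{cc'}^p\le1+10/K$ as well. By \eqref{eq:h}, the loss in \eqref{eq:identity} is at most $34/(\kappa K)\le9/K$.

\paragraph{Negative type.} By symmetry, assume $A_{ii'}=\|z_i-z_{i'}\|^2$. Translate so that $z_1=0$, which gives $\|z_i\|\le1$. Then $A_{ii'}$ is the inner product of
\[
(\|z_i\|^2,\,1,\,\sqrt2z_i)\qquad\text{and}\qquad(1,\,\|z_{i'}\|^2,\,-\sqrt2z_{i'}),
\]
and both vectors have norm at most $2$. Apply Fact~\ref{fact:fk} to $A$ itself, with $\eta=\eps^2/64$. Grothendieck's inequality gives
\[
\E(A-\bar A)^2=\E[(A-\bar A)A]\le8\eta.
\]
Hence $\E|U_{cc'}-U'_{cc'}|\le(2\,\E(A-\bar A)^2)^{1/2}\le4\sqrt\eta$. The loss $|a-b|^p$ is $2$-Lipschitz in $a$, so $F(\tilde\gamma)\ge F(\gamma)-\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}
The claim is trivial if $k=1$ or $D=0$, so assume otherwise. Put
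\[
\psi(a,b)=b^p-|a-b|^p,\qquad F_0=1-\sum_{j,j'}q_jq_{j'}B_{jj'}^p.
\]
Then $|\psi(a,b)|\le2a$, and every plan with second marginal $q$ satisfies
\begin{equation}\label{eq:center}
F(\gamma)=F_0+\E_{\gamma\otimes\gamma}\,\psi(A,B).
\end{equation}
We first note that
\begin{equation}\label{eq:optlower}
f(P^*)\ge\max(F_0,\,D/2).
\end{equation}
A singleton has value $F_0$. For the other bound, take the product of $q$ with the uniform distribution on two source points at distance $D$. Its cost is at most $\frac12\E[B+|D-B|]\le1-D/2$.

Let $\gamma$ be an optimal plan for $P^*$. We claim that a mixture $\tilde\gamma$ of at most $T=T(\eps^2/128)$ products, with the same marginals, has
\[
F(\tilde\gamma)\ge(1-\theta-\eps/2)f(P^*).
\]
If $D\ge\eps/32$, this follows from Theorem~\ref{thm:rank} and \eqref{eq:optlower}.

Suppose $D<\eps/32$. For $a\le1/4$ we have
\[
|\psi(a,b)-\psi(a,1)|\le8a(1-b).
\]
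Indeed, for $b<1/2$ the left side is at most $4a$. For $b\ge1/2$, use $0\le\partial_b\psi\le p(p-1)a(b-a)^{p-2}\le8a$. The expectation of $\psi(A,1)$ depends only on the first marginal. So replacing $\gamma$ by the product of its marginals changes $F$ by at most
\[
16D\,\E(1-B)\le16DF_0\le(\eps/2)f(P^*).
\]
This proves the claim.

Now replace each $\mu_c$ by the empirical distribution of $r=\lceil8/\eps\rceil$ independent samples from it. The new plan has second marginal $q$ and uses at most $Tr$ points, all in $P^*$. Expand \eqref{eq:center} over pairs of samples. Terms from two different samples keep their original expectation. Terms that use the same sample twice have total weight at most $1/r$, and in them a quantity of absolute value at most $2D$ is replaced by $0$. The expected loss is thus at most $2D/r\le(\eps/2)f(P^*)$. Some outcome does at least this well, so $t=Tr$ suffices. \qed

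\subsection{Proofs of Lemma~\ref{lem:cap} and Theorem~\ref{thm:alg}}
View plans as vectors. Let $\Psi$ be the $mn\times mn$ matrix with entries $\psi(A_{ii'},B_{jj'})\in[-2D,2D]$. By \eqref{eq:center}, we must maximize $\inner{\Psi\gamma,\gamma}$.

Put $r=\lceil16t^2/\eps^2\rceil$. For each of the $(mn)^r$ sequences of $r$ columns of $\Psi$, let $g$ be their average. Maximize
\[
\Phi_g(\gamma)=\inner{g,\gamma}-\inner{Q,|\Psi\gamma-g|}
\]
over the feasible plans, where the absolute value is entrywise. This is a linear program. Return the solution with the largest value over all sequences.

Since $0\le\gamma\le Q$,
\[
\inner{\Psi\gamma,\gamma}-2\inner{Q,|\Psi\gamma-g|}\le\Phi_g(\gamma)\le\inner{\Psi\gamma,\gamma}.
\]
Suppose that the columns are drawn independently from an optimal feasible plan $\gamma^*$. Then each entry of $|\Psi\gamma^*-g|$ has expectation at most $2D/\sqrt r$. So some $g$ has $\Phi_g(\gamma^*)\ge\inner{\Psi\gamma^*,\gamma^*}-4Dt/\sqrt r$. This proves the lemma.

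For the theorem, every plan in $\Gamma_P(q)$ lies below $\mathbf 1_Pq^\top$, which has mass $|P|\le t$. If $k=1$, the algorithm is exact. Otherwise, by \eqref{eq:optlower}, the lemma loses at most $\eps D/3\le(2\eps/3)f(P^*)$. Combine this with Theorem~\ref{thm:few}. \qed

\subsection{Proofs of Theorems~\ref{thm:example} and~\ref{thm:hard}}\label{app:hadamard}
Put $\lambda=0$ in the general case and $\lambda=1/2$ in the metric case, so that $\theta=(1-\lambda)^p/2$. A symmetric matrix with zero diagonal and all other entries in $\{1/2,1\}$ is a metric.

Let $n$ be a power of two, and let $H$ be the $n\times n$ Sylvester--Hadamard matrix. It is symmetric, its entries are $\pm1$ and sum to $n$, and its operator norm is $\sqrt n$. Every matrix $Z\in\{0,1\}^{n\times n}$ therefore satisfies
\begin{equation}\label{eq:rank}
\inner{H,Z}\le\sqrt n\,\sqrt{\operatorname{rank}Z}\,\|Z\|_F\le n^2\sqrt{\operatorname{rank}(Z)/n}.
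\end{equation}
Given a graph $G$ on $[m]$ and a coloring $\chi:[m]\to[n]$, take $q$ uniform. Define the off-diagonal entries by
\[
B_{jj'}=\begin{cases}1&\text{if }H_{jj'}=1,\\ \lambda&\text{otherwise,}\end{cases}
\qquad
A_{ii'}=\begin{cases}1&\text{if }ii'\in E(G)\text{ and }H_{\chi(i)\chi(i')}=1,\\ \lambda&\text{otherwise.}\end{cases}
\]
A clique with one vertex of each color is an exact copy of $Y$, so it has value $1$.

The maximum defining $f(P)$ is attained by a map $\varphi:[n]\to P$. To see this, round a plan by choosing $\varphi(j)=i$ with probability $n\gamma_{ij}$, independently for each $j$. The terms of the cost with $j\ne j'$ keep their expectation, and those with $j=j'$ become zero.

For an optimal map, put $Z_{jj'}=\mathbf 1[A_{\varphi(j)\varphi(j')}=1]$. The number of ordered pairs with $Z_{jj'}\ne\mathbf 1[H_{jj'}=1]$ is $(n^2+n)/2-\inner{H,Z}$. At most $n$ of them are diagonal, and each of the others has loss at least $(1-\lambda)^p$. Hence
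\begin{equation}\label{eq:value}
f(P)\le1-\theta+\frac1n+\frac{\inner{H,Z}_+}{n^2}.
\end{equation}

For Theorem~\ref{thm:example}, let $G$ be the complete graph on $[n]$ and let $\chi$ be the identity. Then $A=B$. The matrix $Z$ has at most $|P|$ distinct rows, so \eqref{eq:rank} and \eqref{eq:value} give the result.

For Theorem~\ref{thm:hard}, take the graph from Fact~\ref{fact:dks}. Keep the vertices of $n$ colors, where $n\in(n_0/2,n_0]$ is a power of two, and set $k=n$. Let $e(P)$ be the number of edges spanned by $P$, and fix $s=\lceil32/\eps^2\rceil$.

Call $j$ \emph{heavy} if more than $s$ targets are mapped to $\varphi(j)$, and \emph{light} otherwise. Write $Z=Z_0+Z_1$, where $Z_0$ keeps the entries whose two indices are light. The matrix $Z_0$ has at most $2s^2e(P)$ ones. In $Z_1$, the heavy rows take at most $n/s$ distinct values, and the remaining rows form a matrix with at most $n/s$ distinct nonzero columns. Thus $\operatorname{rank}Z_1\le2n/s$. By \eqref{eq:rank} and \eqref{eq:value},
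\[
f(P)\le1-\theta+\frac1n+\frac\eps4+\frac{2s^2e(P)}{n^2}.
\]
If the formula is satisfiable, then $f(P^*)=1$. For $n\ge4/\eps$, an algorithm of ratio $1-\theta+\eps$ must then return a set with $e(P)\ge\eps n^2/(4s^2)$. If the formula is unsatisfiable, every feasible set has $e(P)=o(n^2)$. Counting the edges in the returned set therefore decides 3SAT in time $2^{N^{3/4+o(1)}}$, contrary to (H). \qed

\subsection{Proof of Theorem~\ref{thm:distance}(a)}
Apply Theorem~\ref{thm:rank} to an optimal plan. This gives a mixture $\tilde\gamma\in\Gamma(w,q)$ of at most $T$ products with $C(\tilde\gamma)\le\GW(w,q)+\theta+\eps$.

Put $\zeta=\eps/(T+1)$, and keep those terms of $(1-\zeta)\tilde\gamma$ that have mass at least $\zeta$. The rest of $\tilde\gamma$ is a nonnegative matrix of mass between $\zeta$ and $\eps$. Replace it by the rank-one matrix with the same row and column sums. The resulting plan $\gamma'\in\Gamma(w,q)$ is within $\eps$ of $\tilde\gamma$ in total variation, so $C(\gamma')\le C(\tilde\gamma)+2\eps$.

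Each term $\pi'_c\mu'_c(\nu'_c)^\top$ of $\gamma'$ has $\pi'_c\ge\zeta$, and hence $\nu'_c\le q/\zeta$. Summing over the terms gives $\gamma'\le Q:=wq^\top/\zeta$. Lemma~\ref{lem:cap} with this $Q$ finds a plan of cost at most $\GW(w,q)+\theta+4\eps$. Rescale $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:distance}(b)}
Fix $\delta=\eps/5$, and take $\lambda$ as in Section~\ref{app:hadamard}. We construct a random instance of size $2^{N^{1/2+o(1)}}$. With probability $1-o(1)$, its optimal cost is at most $\delta$ if the formula is satisfiable, and at least $\theta-3\delta$ otherwise. The assumed algorithm distinguishes these two cases.

\paragraph{A game.} Start from the $M$ equations of Fact~\ref{fact:lin}, which contain $3M$ occurrences of variables. Choose a random equation $e$, a random variable of $e$, and a random occurrence $o$ of that variable in the system. Both $e$ and $o$ are uniformly distributed. The first player sees $e$ and gives three bits satisfying it. The second sees $o$ and gives one bit. They win if they agree on the chosen variable.

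A strategy of the second player acts as a random assignment, obtained by reading a random occurrence of each variable. In the unsatisfiable case, every assignment violates at least a third of the equations. The game then has value at most $8/9$. Choose a constant $K$ with $c_0^K\le\delta$ in Fact~\ref{fact:raz}.

\paragraph{Independent lists.} Let $\rho(e,o)=3M^2\Pr[e,o]$. Then $0\le\rho\le M$, and $\rho$ has mean $1$ in either argument when the other is fixed. Put $\ell=\lceil\sqrt M\ln M\rceil$, and compare two experiments.
\begin{enumerate}
\item[(I)] Draw uniform lists $(e_x)_{x\le\ell}$ and $(o_y)_{y\le\ell}$ independently. Draw a position $(x,y)$ with probability proportional to $\rho(e_x,o_y)$. If all these numbers vanish, draw no position.
\item[(II)] Draw $(x,y)$ uniformly. Let $(e_x,o_y)$ be a question pair of the game, and fill the other entries independently and uniformly.
\end{enumerate}
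Let $S=\ell^{-2}\sum_{x,y}\rho(e_x,o_y)$. The density of (II) with respect to (I) is $S$. Under (I), the variables $\rho(e_x,o_y)-1$ are orthogonal and have variance at most $M$. The total variation distance between the experiments is therefore $\frac12\E|S-1|\le\sqrt M/\ell=o(1)$.

\paragraph{The two spaces.} A \emph{block} consists of $K$ lists of equations and $K$ lists of occurrences, each of length $\ell$. There are $h=(3M^2)^{K\ell}$ blocks. A \emph{word} is a vector in $\mathbb F_2^{4K\ell}$, with three bits for each equation entry and one bit for each occurrence entry.

Let $\Sigma_a$ be the set of words whose triples satisfy the corresponding equations of block $a$. It is a coset of the space $\Sigma_0$ of words whose triples all have even parity. Put
\[
X=\{(a,\sigma):\sigma\in\Sigma_a\},\qquad Y=\{(a,\tau):\tau\in\Sigma_0\},
\]
where $a$ ranges over all blocks. Both sets carry uniform weights and have size $n=h\,8^{K\ell}=2^{N^{1/2+o(1)}}$.

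Independently for each unordered pair of distinct blocks, do the following. Order the pair at random as $(a,b)$. For each $u\le K$, draw a position as in (I), using the $u$th equation list of $a$ and the $u$th occurrence list of $b$. Let $L_u(\sigma,\sigma')$ be the sum of the two bits that the game compares at this position. Put $L_u=0$ if there is no position. We say that $\sigma,\sigma'$ \emph{pass} on $\{a,b\}$ if all $K$ of these linear forms vanish. Finally, draw uniform bits $\xi_0,\dots,\xi_K$ and set
\[
\Lambda_{ab}(\sigma,\sigma')=\Lambda_{ba}(\sigma',\sigma)=\xi_0+\sum_{u=1}^K\xi_uL_u(\sigma,\sigma').
\]
In both $X$ and $Y$, distinct points $(a,\sigma)$ and $(b,\sigma')$ are at distance $1$ if $a\ne b$ and $\Lambda_{ab}(\sigma,\sigma')=1$. Otherwise they are at distance $\lambda$. The construction takes time polynomial in $n$.

\paragraph{Satisfiable formulas.} Take an assignment that satisfies a $1-o(1)$ fraction of the equations. Let $\sigma_a\in\Sigma_a$ record this assignment, with an arbitrary satisfying triple for each violated equation. By the comparison with (II), the words $\sigma_a,\sigma_b$ pass on an expected $1-o(1)$ fraction of the block pairs.

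By linearity, the bijection $(a,\tau)\mapsto(a,\tau+\sigma_a)$ from $Y$ to $X$ preserves all distances between two such blocks. It also preserves distances within a block. Its expected cost is thus $o(1)$, and Markov's inequality gives the claim.

\paragraph{Unsatisfiable formulas.} We show that two events hold with probability $1-o(1)$.

First, fix a labeling $(\sigma_a\in\Sigma_a)_a$. It yields a strategy for the $K$-fold game. The players choose positions by shared randomness, insert their questions there, complete their own blocks at random, and answer according to the labeling. This is experiment (II) in each coordinate. The labeling therefore passes on an expected fraction at most $\delta+o(1)$ of the block pairs. Different block pairs are independent, and there are $8^{K\ell h}=e^{o(h^2)}$ labelings. Hoeffding's inequality and a union bound give, with probability $1-o(1)$:
\begin{equation}\label{eq:event1}
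\text{every labeling passes on at most a $3\delta$ fraction of the block pairs.}
\end{equation}

Now fix all the forms $L_u$, leaving the bits $\xi$ random. Consider two elements $((a,\sigma),(b,\tau))$ and $((a',\sigma'),(b',\tau'))$ of $X\times Y$. They are \emph{consistent} if $a=b\ne a'=b'$ and the words $\sigma+\tau$, $\sigma'+\tau'$ pass on $\{a,a'\}$. They \emph{clash} if exactly one of their distances in $X$ and in $Y$ equals $1$. A clash has loss at least $(1-\lambda)^p$.

Let $r=\lceil\ln^2n\rceil$. Call a sequence $((a_s,\sigma_s),(b_s,\tau_s))_{s\le r}$ \emph{generic} if $b_s\notin\{a_t,b_t\}$ for all $s\ne t$. In a generic sequence, the block pairs $\{b_s,b_t\}$ are distinct. Moreover, $\{a_{s'},a_{t'}\}=\{b_s,b_t\}$ can hold only if $\{s',t'\}=\{s,t\}$, $a_s=b_s$ and $a_t=b_t$.

Fix a generic sequence, and condition on the bits of all block pairs not of the form $\{b_s,b_t\}$. Whether elements $s$ and $t$ clash then depends only on the bits of $\{b_s,b_t\}$, so these events are independent. There are two cases.
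\begin{itemize}
\item If $a_s\ne b_s$ or $a_t\ne b_t$, the distance in $X$ is already fixed. The bit $\xi_0$ makes a clash occur with probability $1/2$.
\item Otherwise, the indicator of a clash is $\sum_u\xi_uL_u(\sigma_s+\tau_s,\sigma_t+\tau_t)$. This is a uniform bit unless the two elements are consistent.
\end{itemize}
Apply Hoeffding's inequality and a union bound over at most $n^{2r}$ sequences. Except with probability $n^{2r}e^{-\delta^2r(r-1)}=o(1)$, every generic sequence satisfies
\begin{equation}\label{eq:event2}
\text{fraction of clashing pairs}\ \ge\ \tfrac12(1-\text{fraction of consistent pairs})-\delta.
\end{equation}

Assume \eqref{eq:event1} and \eqref{eq:event2}, and let $\gamma$ be any plan that is uniform on $Y$. For each block $b$, independently draw an element of $\gamma$ conditioned on its target block being $b$. Label $b$ by $\sigma+\tau$ if the source block is also $b$, and by an arbitrary word of $\Sigma_b$ otherwise. Applying \eqref{eq:event1} to this random labeling shows that two independent samples from $\gamma$ are consistent with probability at most $3\delta$.

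A sequence of $r$ independent samples from $\gamma$ fails to be generic with probability at most $2r^2/h$. This is $o(1)$, because $n\le h^2$. Taking expectations in \eqref{eq:event2}, two samples clash with probability at least
\[
\tfrac12(1-3\delta)-\delta-o(1)\ge\tfrac12-3\delta.
\]
Hence $C(\gamma)\ge(1-\lambda)^p(\frac12-3\delta)\ge\theta-3\delta$. \qed

\end{document}
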